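# Combinatorial Integral Approximation with a Free Initial Offset: Worst-Case Value and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rounding problem in the two-stage method of Göttlich, Potschka, and Ziegler for traffic light optimization. It differs from the usual combinatorial integral approximation problem by a free initial offset. We treat arbitrary relaxed controls with $n\ge2$ modes on $N$ equidistant steps of length $\Delta t$, in the maximum norm and without constraints on switching times. The worst-case optimal value is shown to be

$$\Delta t\Big(1-\tfrac12\min_{1\le k\le n-1}\big(\tfrac1k+\theta N^{-1/k}\big)\Big)\qquad\text{for some }\theta=\theta(n,N)\in[\tfrac19,4].$$

If $n$ is part of the input, then for every fixed $\eta\in(0,\frac12)$ it is NP-hard to distinguish optimal values of at most $\Delta t/2$ from optimal values of at least $(1-\eta)\Delta t$. Fixing the offset at zero loses at most a factor of 2, and so no polynomial-time algorithm has a better constant ratio unless P = NP. For fixed $n$, the problem is solvable in polynomial time with an exponent linear in $n$. Under the exponential time hypothesis, a sublinear exponent is impossible.

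**Key words.** partial outer convexification, combinatorial integral approximation, chairman assignment, interval discrepancy, hardness of approximation

**AMS subject classifications.** 90C11, 90C60, 68Q17, 11K38

## 1. Introduction

Since the work of Sager, Bock, and Diehl [13], a standard way to treat a mixed-integer optimal control problem has been to solve a convexified relaxation and round the result. Sager, Jung, and Kirches [14] posed the rounding step as an optimization problem, the combinatorial integral approximation problem (CIAP). It minimizes the largest accumulated difference between the relaxed and the binary control.

Göttlich, Potschka, and Ziegler [7] carried this approach over to traffic lights in road networks. They observed that their state error estimate remains valid if the accumulated difference starts from an arbitrary vector instead of zero, and they made this initial offset a variable of the CIAP [7, (28)]. For the case without switching time constraints, they state that the resulting problem can be solved in polynomial time and has optimal value at most $\Delta t/2$ [7, sections 4.1 and 4.2]. Our aim is to determine how much the offset can gain and at what computational cost. Both statements hold for two modes, that is, two traffic light configurations. In general the bound fails, and so does polynomial solvability unless P = NP.

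Without the offset, the CIAP on an equidistant grid is the chairman assignment problem. By results of Tijdeman [15, 16] and Meijer [10], its worst-case value for $n$ modes is $(1-\frac1{2n-2})\Delta t$; see [17] for the control setting. This value is already attained on $n-1$ steps [9, Proposition 3]. Matching arguments for the problem go back to [11, 15], and Bestehorn and Kirches [5] use matchings to compute optimal roundings in polynomial time. For constant controls, Berthé et al. [4] study Tijdeman's construction as a dynamical system with a variable starting point.

With the offset, the optimal value is half the smallest achievable discrepancy over all time intervals. The bound $\Delta t/2$ therefore amounts to a conjecture of Angel, Holroyd, Martin, and Propp [1]. Liu and Reis [9, Proposition 5] recently disproved that conjecture by a computer-verified example with three modes and 100 steps, whose value in our normalization is $0.66\,\Delta t$. This is the best earlier lower bound that we know. Hardness results exist for related problems, such as offsets of perfectly periodic schedules [3] and the approximation of hereditary discrepancy within a factor below 2 [2]. We are not aware of one for the present problem.

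In this paper, we first characterize the offsets that permit a given value. We then determine the worst-case value for all $n$ and $N$, up to an absolute constant in a correction term. For fixed $n$, the worst-case advantage of the offset decays like $N^{-1/(n-1)}$. For unrestricted $n$, the worst-case value stays below $\Delta t$ by $(\frac12+o(1))\Delta t\log\log N/\log N$. Finally, we show that the approximation threshold is exactly 2 when $n$ is part of the input, and we give matching upper and conditional lower bounds on the order of the exponent for exact solution.

## 2. Problem formulation

We first state the rounding problem and then explain the role of the offset.

### 2.1. The rounding problem

Let $n\ge2$ and $N\ge1$; these numbers are called $n_\Omega$ and $n_T$ in [7]. All values scale linearly with $\Delta t$, so we set $\Delta t=1$. Step $r\in\{0,\dots,N-1\}$ leads from grid point $r$ to grid point $r+1$. We write $[s,t)$ for the steps $s,\dots,t-1$.

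A *relaxed control* is a sequence $\omega$ of vectors $\omega^r\in\mathbb R^n_{\ge0}$ with $\sum_i\omega^r_i=1$. We say that step $r$ gives weight $\omega_i^r$ to mode $i$. In all constructions, unmentioned weights are zero. A *rounding* is a sequence $\beta$ of standard unit vectors $\beta^r\in\mathbb R^n$, and step $r$ *uses* mode $i$ if $\beta_i^r=1$. With

$$W_i(t)=\sum_{r<t}\omega_i^r,\qquad B_i(t)=\sum_{r<t}\beta_i^r\qquad\text{for }t=0,\dots,N,$$

problem (28) of [7] reads

$$\varepsilon(\omega)=\min_{\beta}\ \min_{\delta\in\mathbb R^n}\ \max_{0\le t\le N}\|\delta+W(t)-B(t)\|_\infty. \tag{1}$$

We denote by $\varepsilon_0(\omega)$ the optimal value under the restriction $\delta=0$.

### 2.2. The role of the offset

For a given rounding, the best choice of $\delta_i$ centers the range of $W_i-B_i$. Hence

$$2\varepsilon(\omega)=\min_\beta\ \max_i\ \max_{s\le t}\Big|\sum_{r\in[s,t)}(\omega_i^r-\beta_i^r)\Big|. \tag{2}$$

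Together with the bound of Meijer and Tijdeman [10, 16], this gives

$$\varepsilon(\omega)\le\varepsilon_0(\omega)\le2\varepsilon(\omega),\qquad \varepsilon_0(\omega)\le1-\frac1{2n-2}. \tag{3}$$

The offset is natural for error estimates. For vectors $\varphi^r\in\mathbb R^n$ with $\varphi^{-1}=\varphi^N=0$, summation by parts yields

$$\Big|\sum_{r=0}^{N-1}\varphi^r\cdot(\omega^r-\beta^r)\Big|\le\max_t\|\delta+W(t)-B(t)\|_\infty\sum_{t=0}^N\|\varphi^t-\varphi^{t-1}\|_1.$$

For the best $\delta$, equality holds when $\varphi$ is the indicator of a suitable mode and interval. Thus (1) minimizes the sharp constant in this inequality, which is the type of estimate behind [7, Lemma 1].

## 3. Feasibility for a fixed offset

It is convenient to prescribe the offset only modulo integers. For $x\in\mathbb R^n$ we put $X_i(t)=x_i+W_i(t)$. We call a pair $(x,w)$ with $w\ge0$ *admissible* if there are a rounding $\beta$ and a vector $b\in\mathbb Z^n$ such that

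$$0\le X_i(t)-b_i-B_i(t)\le w\qquad\text{for all }i\text{ and }t. \tag{4}$$

The substitution $\delta_i=x_i-b_i-w/2$ shows that $\varepsilon(\omega)\le w/2$ if and only if $(x,w)$ is admissible for some $x$. In terms of the nondecreasing integer sequences

$$l_i(t)=\lceil X_i(t)-w\rceil,\qquad h_i(t)=\lfloor X_i(t)\rfloor,$$

condition (4) becomes $l_i(t)\le b_i+B_i(t)\le h_i(t)$.

The following lemma adapts the matching approach of [11, 15] to a free initial state. We use the theorem of Mendelsohn and Dulmage [12]: if a set of left vertices and a set of right vertices of a bipartite graph can each be covered by a matching, then one matching covers both.

**Lemma 1.** *The pair $(x,w)$ is admissible if and only if*

$$\sum_{i=1}^n\big(l_i(t)-h_i(s)\big)_+\le t-s\qquad\text{for all }0\le s\le t\le N, \tag{5a}$$

$$\sum_{i=1}^n\big(l_i(t)-h_i(s)\big)\le t-s\qquad\text{for all }0\le t<s\le N. \tag{5b}$$

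*In that case, for rational data with $w\le 2$, a solution of (4) can be computed in polynomial time.*

*Proof.* Condition (4) implies $l_i(t)-h_i(s)\le B_i(t)-B_i(s)$. The right-hand sides sum to $t-s$ and are nonnegative for $s\le t$. This proves necessity.

Now assume (5). Taking $s=t$ gives $l_i(t)\le h_i(t)$. A *job* is a pair $(i,m)$ with $m\in\mathbb Z$ and $l_i(0)<m\le h_i(N)$. It is *mandatory* if $h_i(0)<m\le l_i(N)$. We join job $(i,m)$ to step $r$ if

$$l_i(r)<m\le h_i(r+1).$$

The neighbors of a mandatory job form the nonempty interval $[s_0,t_0)$, where $s_0=\max\{t:h_i(t)<m\}$ and $t_0=\min\{t:l_i(t)\ge m\}$. If this interval lies in $[s,t)$, then $h_i(s)<m\le l_i(t)$. By (5a), at most $t-s$ jobs have this property. Given any set of mandatory jobs, we apply this bound to each maximal interval of its neighborhood and obtain Hall's condition. So some matching covers all mandatory jobs.

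Next, let $R$ be a nonempty set of steps, $t=\min R$, and $s=\max R+1$. By (5b), at least $s-t$ jobs satisfy $l_i(t)<m\le h_i(s)$. Suppose that such a job has no neighbor in $R$. Then each $r\in R$ satisfies exactly one of the inequalities $m>h_i(r+1)$ and $m\le l_i(r)$. The first holds for $\min R$ and the second for $\max R$. Hence there are consecutive elements $r<r'$ of $R$ with

$$h_i(r+1)<m\le l_i(r').$$

By (5a), at most $r'-r-1$ jobs satisfy this for a given pair $r,r'$. Thus $R$ has at least $s-t-\sum(r'-r-1)=|R|$ neighbors, and some matching covers all steps.

Take a matching that covers all steps and all mandatory jobs, and let each step use the mode of its job. We assign to a matched job the time of its step. An unmatched job receives time $-1$ if $m\le h_i(0)$ and time $N$ otherwise. Let $b_i$ be $l_i(0)$ plus the number of jobs of mode $i$ with time $-1$. Then $b_i+B_i(t)-l_i(0)$ counts the jobs of mode $i$ with time less than $t$.

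All these jobs have $m\le h_i(t)$. Conversely, every job with $m\le l_i(t)$ is among them. Indeed, if it is matched to $r$, then $l_i(r)<l_i(t)$ and so $r<t$. If it is unmatched, it is not mandatory and therefore has time $-1$. We conclude that $l_i(t)\le b_i+B_i(t)\le h_i(t)$.

For $w\le2$ the graph has $O(n+N)$ vertices, and the matching can be found in polynomial time. ∎

We call mode $i$ *forced* in $[s,t)$ if there is an integer $m$ with

$$X_i(s)<m\qquad\text{and}\qquad X_i(t)>m+w-1. \tag{6}$$

A forced mode contributes at least 1 to (5a). For an admissible pair, at most $t-s$ modes are therefore forced in $[s,t)$.

We shall also use the remainders

$$g_i(s)=h_i(s)+1-X_i(s),\qquad g_i'(t)=X_i(t)-w+1-l_i(t).$$

Both lie in $(0,1]$, and for all $s$ and $t$ we have

$$l_i(t)-h_i(s)=W_i(t)-W_i(s)+(2-w)-g_i(s)-g_i'(t). \tag{7}$$

## 4. The worst-case value

Let $E(n,N)$ be the supremum of $\varepsilon(\omega)$ over all relaxed controls with $n$ modes and $N$ steps. For $c>0$ define

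$$G_c(n,N)=\min_{1\le k\le n-1}\Big(\frac1k+cN^{-1/k}\Big),$$

where $k$ ranges over the integers.

**Theorem 2.** *For all $n\ge2$ and $N\ge1$,*

$$1-\tfrac12G_4(n,N)\le E(n,N)\le1-\tfrac12G_{1/9}(n,N). \tag{8}$$

Since $G_c$ is continuous in $c$, this gives the formula in the abstract. We prove the two inequalities in turn.

### 4.1. Controls that defeat every offset

*Proof of the lower bound.* Let $1\le k\le n-1$ and $M\ge1$ be integers. We claim that

$$E(n,N)\ge1-\frac1{2k}-\frac1{2M}\qquad\text{if }N\ge(2k-1)M^k. \tag{9}$$

The control consists of one segment of $2k-1$ steps for each $y\in\{0,\frac1M,\dots,\frac{M-1}M\}^k$. For $i=1,\dots,k$, the $i$th step of the segment gives mode $i$ the weight in $[0,1)$ that makes $W_i\equiv y_i\pmod1$, and it gives the remaining weight to mode $k+1$. Each of the last $k-1$ steps gives weight $1/k$ to each of the modes $1,\dots,k$. After all segments, we fill the horizon arbitrarily.

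Let $w<2-\frac1k-\frac1M$, and let $x$ be arbitrary. Choose $y$ such that $x_i+y_i$ has fractional part in $[1-\frac1M,1)$ for every $i\le k$. Let $[s,t)$ be the last $k-1$ steps of its segment. There are integers $m_i$ with $m_i-\frac1M\le X_i(s)<m_i$, and

$$X_i(t)\ge m_i-\frac1M+\frac{k-1}k>m_i+w-1.$$

So $k$ modes are forced in $k-1$ steps, and $(x,w)$ is not admissible. This proves (9).

Now take $M=\lfloor N^{1/k}/2\rfloor$. If $M\ge1$, then $(2k-1)M^k\le(2M)^k\le N$ and $1/M\le4N^{-1/k}$. Hence

$$E(n,N)\ge1-\tfrac12\big(\tfrac1k+4N^{-1/k}\big).$$

If $M=0$, the right-hand side is negative and the inequality is trivial. We finally maximize over $k$. ∎

The competition of $k$ modes for $k-1$ steps is taken from the known examples for zero offset; see [15] and [9, Proposition 3]. Here it is repeated for every cell of a partition of the space of offsets. The upper bound shows that a repetition of this order is necessary.

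### 4.2. Random offsets

*Proof of the upper bound.* First let $n=2$. The $N+1$ numbers $W_1(t)$ leave a gap of length at least $1/(N+1)$ modulo 1. We can thus choose $x_1$ such that every $X_1(t)$ has fractional part at most $N/(N+1)$. Use mode 1 exactly in those steps in which $\lfloor X_1\rfloor$ increases. Since $W_2-B_2=-(W_1-B_1)$, we obtain

$$\varepsilon(\omega)\le\frac{N}{2(N+1)}\le1-\frac12\Big(1+\frac1{9N}\Big).$$

Now let $n\ge3$, $0\le u\le G_{1/9}(n,N)$, and $w=2-u$. The term $k=2$ shows that $u<1$. Choose $x_1,\dots,x_{n-1}$ independently and uniformly in $[0,1)$, and set

$$x_n=nw-\sum_{i<n}x_i.$$

This choice has two consequences. First, any $n-1$ of the coordinates are independent and uniform modulo 1. Second, $\sum_i g_i'(t)$ is a positive integer for every $t$, and so it is at least 1.

We show that every violation of (5) implies an inequality of the form

$$\sum_{i\in J}g_i(s)\le|J|u-1 \tag{10}$$

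for a pair $(s,J)$ from a short list that does not depend on $x$.

For $s\le t$, let $J(s,t)=\{i:W_i(t)-W_i(s)>1-u\}$. By (7), the integer $l_i(t)-h_i(s)$ is greater than $-1$ for $i\in J(s,t)$ and less than 1 otherwise. The left-hand side of (5a) therefore equals

$$\sum_{i\in J(s,t)}\big(l_i(t)-h_i(s)\big).$$

If (5a) fails, this sum is at least $t-s+1$. In particular $J(s,t)\ne\varnothing$ and $s<t$. Since the increments $W_i(t)-W_i(s)$ are nonnegative and sum to $t-s$, identity (7) gives (10) with $J=J(s,t)$.

If this set contains all modes, or if (5b) fails, we need a sharper conclusion. In both cases $\sum_{i=1}^n(l_i(t)-h_i(s))\ge t-s+1$. By (7) and $\sum_i g_i'(t)\ge1$,

$$\sum_{i=1}^n g_i(s)\le nu-2\le(n-1)u-1.$$

Thus (10) holds with $J=\{1,\dots,n-1\}$.

Our list consists of the pairs $(s,J(s,t))$ with $1\le|J(s,t)|\le n-1$ and the $N+1$ pairs $(s,\{1,\dots,n-1\})$. For fixed $s$, the sets $J(s,t)$ increase with $t$, so there is at most one of each size. Hence the list contains at most $2N+1\le3N$ pairs with $|J|=k$ for each $k\le n-1$.

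For such a pair, the $k$ summands in (10) are independent and uniform on $(0,1]$. The probability of (10) is at most the volume of the corresponding simplex,

$$\frac{(ku-1)_+^k}{k!}\le\frac{(k/9)^k}{N\,k!}\le\frac1{9N}\Big(\frac e9\Big)^{k-1}.$$

Here we used $u\le\frac1k+\frac19N^{-1/k}$ and $k!\ge k^ke^{1-k}$. Summing over the list, we find that (5) fails with probability at most

$$\frac13\sum_{k\ge1}\Big(\frac e9\Big)^{k-1}=\frac3{9-e}<\frac12.$$

Lemma 1 now gives $\varepsilon(\omega)\le1-u/2$. ∎

For rational $\omega$ and $u$ with common denominator $D$, one may instead draw $x_1,\dots,x_{n-1}$ from the multiples of $1/D$. The summands in (10) are then uniform on $\{1/D,\dots,1\}$, which cannot increase the probability of (10). A rounding of value at most $1-u/2$ can thus be found in expected polynomial time.

### 4.3. Discussion of the bounds

**Corollary 3.** *For fixed $n\ge2$ and $N\to\infty$,*

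$$E(n,N)=1-\frac1{2n-2}-\Theta\big(N^{-1/(n-1)}\big).$$

*Moreover, uniformly in $n\ge2$ as $N\to\infty$,*

$$1-E(n,N)=\big(\tfrac12+o(1)\big)\max\Big\{\frac1{n-1},\frac{\log\log N}{\log N}\Big\}.$$

*Proof.* Let $c\in\{\frac19,4\}$. For fixed $n$ and large $N$, the minimum in $G_c$ is attained at $k=n-1$. This proves the first assertion.

For the second, put $K=\log N/\log\log N$. The choice $k=\min\{n-1,\lfloor K\rfloor\}$ has $N^{-1/k}\le1/\log N=o(1/K)$, which gives the required upper estimate for $G_c$. For the lower estimate, fix $\eta>0$. Every term in $G_c$ is at least $1/(n-1)$. The terms with $k\le(1+\eta)K$ are also at least $1/((1+\eta)K)$. The other terms are at least $c(\log N)^{-1/(1+\eta)}$, which exceeds $1/K$ for large $N$. Since $\eta$ is arbitrary, the assertion follows. ∎

We point out three consequences.

1. By (2), the best horizon-independent bound on interval discrepancy is exactly $2-\frac1{n-1}$. For three modes it is $3/2$, compared with the conjectured value 1 in [1] and the example with value 1.32 in [9].

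2. On short horizons the offset does improve the worst case. The large junction in [7] has $n=16$ and, on the fine grid, $N=80$. Here (8) gives $E(16,80)<0.926$, while the worst case for zero offset is $29/30$. From (9) with $k=2$ and $M=5$ we get $E(16,80)\ge0.65$. We have not optimized the constants in (8).

3. The limit $1-\frac1{2n-2}$ is also approached by controls that are constant in time. To see this, let $n\ge3$ and $w<2-\frac1{n-1}$. Choose positive weights $\alpha_1,\dots,\alpha_{n-1}<\frac1{n-1}$ and $\eta\in(0,1)$ such that $1,\alpha_1,\dots,\alpha_{n-1}$ are rationally independent and $(n-2)\alpha_i>w-1+\eta$. Give the remaining weight to mode $n$. By Kronecker's theorem and compactness of the torus, there is an $N$ such that, for every $x$, some $s\le N-n+2$ has $X_i(s)\in[-\eta,0)$ modulo 1 for all $i<n$. Then $n-1$ modes are forced in the next $n-2$ steps.

## 5. Computation of optimal offsets

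We now turn to individual instances with rational data. The value $\varepsilon_0(\omega)$ and a corresponding rounding can be computed in polynomial time; cf. [5]. In our notation, $\varepsilon_0(\omega)$ is one of the numbers $a\in[0,1)$ with $a\equiv\pm W_i(t)\pmod1$ for some $i,t$. Each candidate can be tested by Lemma 1 with $x=(a,\dots,a)$ and $w=2a$, because (4) at $t=0$ then forces $b=0$. By (3), this is a 2-approximation for (1). We examine whether one can do better.

### 5.1. Case I: Many modes

If all weights are multiples of $1/q$ for an integer $q$, then so is $\varepsilon_0(\omega)$, and (3) gives

$$\varepsilon(\omega)\le\varepsilon_0(\omega)\le1-\frac1q. \tag{11}$$

We show that this largest possible value is hard to distinguish from $1/2$. Our starting point is the following result on hypergraph coloring.

**Theorem 4** (Guruswami and Lee [8]). *Fix integers $Q,q,\chi\ge2$. Given a $Qq$-uniform hypergraph, it is NP-hard to distinguish between the following cases:*

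(Y) *There is a coloring of the vertices with $q$ colors in which every edge contains every color at least $Q-1$ times.*

(N) *Every coloring of the vertices with $\chi$ colors has a monochromatic edge.*

**Theorem 5.** *Fix an integer $q\ge3$. For relaxed controls whose weights are multiples of $1/q$, with $n$ and $N$ part of the input, it is NP-hard to distinguish between*

$$\varepsilon(\omega)\le\frac12\qquad\text{and}\qquad\varepsilon(\omega)=\varepsilon_0(\omega)=1-\frac1q.$$

*In particular, unless* P = NP, *no polynomial-time algorithm approximates (1) within a constant factor below 2.*

*Proof.* We apply Theorem 4 with $Q=7q^2$ and $\chi=q^{2q+1}$. For each vertex $v$ we introduce $2q+1$ *vertex modes* $(v,c)$, where $c=1,\dots,2q+1$. For each edge $e$ we fix an ordered partition into $Q$ groups of $q$ vertices. The control is assembled from the following parts.

- The *round* for $(e,c)$ has $Q$ steps. Its $j$th step gives weight $1/q$ to the mode $(v,c)$ for each $v$ in the $j$th group of $e$.
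- For a three-element set $S\subseteq\{1,\dots,2q+1\}$, the *sweep* for $(e,S)$ consists of the three rounds $(e,c)$, $c\in S$, in increasing order of $c$. It has $3Q$ steps.
- The *block* for $(e,S)$ consists of $2q$ such sweeps followed by a *pause* of $3Q$ steps. Each pause step gives weight 1 to a new *pause mode*, which receives no other weight.

We concatenate the blocks for all pairs $(e,S)$. Finally, we add one *spare mode* for each step. Spare modes never receive weight. The instance has polynomial size. A block gives total weight 2 to each mode in $e\times S$, so $W$ is integral at the start of every block.

*Case* (N). Let $w<2-2/q$, and let $x$ be arbitrary. Writing $\{\cdot\}$ for the fractional part, we color vertex $v$ with the vector

$$\big(\lfloor q\{x_{(v,c)}\}\rfloor\big)_{c=1}^{2q+1}\in\{0,\dots,q-1\}^{2q+1}.$$

Some edge $e$ is monochromatic. Three entries of its color vector have the same value $a$. Let $S$ be the set of their positions. Then $\{x_i\}\in[\frac aq,\frac{a+1}q)$ for all $3Qq$ modes $i\in e\times S$.

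In the block for $(e,S)$, let $s$ be the grid point after $q-1-a$ sweeps, and let $t$ be the grid point $q-1$ sweeps later. For each $i\in e\times S$ there is an integer $m_i$ with

$$m_i-\frac1q\le X_i(s)<m_i,\qquad X_i(t)\ge m_i+1-\frac2q>m_i+w-1.$$

Thus $3Qq$ modes are forced in $3Q(q-1)$ steps, and $(x,w)$ is not admissible. It follows that $\varepsilon(\omega)\ge1-1/q$, and equality holds throughout (11).

*Case* (Y). Let $\phi$ be the coloring, with values in $\{0,\dots,q-1\}$. Each color occurs in each edge at most $Qq-(q-1)(Q-1)<Q+q$ times. We set $x_{(v,c)}=\phi(v)/q$, $x_i=0$ for pause modes, and $x_i=1$ for spare modes. We shall satisfy (4) with $b=0$ and $w=1$.

A vertex mode $i$ issues its $m$th *request* in the step in which $X_i$ reaches the integer $m\ge1$. Requests enter a first-in, first-out queue, with ties broken arbitrarily. In each step, we add the new requests, serve the oldest request, and use its mode. If there is no request to serve, we use the spare mode of the step.

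Within one round, the requests come from the vertices of $e$ of a single color, so there are fewer than $Q+q$ of them. Any $j$ consecutive steps of a block contain $d\le\min\{j/Q,6q\}$ complete rounds and parts of at most two more. The number of requests issued in these steps is therefore at most

$$(d+2)(Q+q)\le j+6q^2+2Q+2q\le j+3Q. \tag{12}$$

We claim that a request issued in step $r$ is served no later than in step $r+3Q$. Because of the pause, the claim for one block implies that the queue is empty at the start of the next. By induction, we may thus assume that it is empty at the start of the current block.

Let $s\le r$ be the last step at whose beginning the queue is empty. If the claim fails, all steps $s,\dots,r+3Q$ serve other requests issued in steps $s,\dots,r$. At least $(r-s+1)+3Q+1$ requests are then issued in those steps. This contradicts (12) and proves the claim.

For a vertex mode, $B_i(t)\le X_i(t)$ because only issued requests are served. Suppose that $X_i(t)>m$ for an integer $m\ge1$, and let the $m$th request be issued in step $r$. The mode receives no further weight before step $r+3Q$, so $t>r+3Q$. By the claim, $B_i(t)\ge m$. Hence $B_i(t)\ge\lceil X_i(t)\rceil-1$, and (4) holds for vertex modes.

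For a pause mode, $X_i-B_i$ changes once, from 0 to 1. For a spare mode, it changes at most once, from 1 to 0. So (4) holds for all modes, and $\varepsilon(\omega)\le1/2$.

The ratio between the two cases is at least $2-2/q$. As $q$ is arbitrary, the last assertion follows. ∎

In particular, it does not help to know in advance that the value $\Delta t/2$ can be achieved. Even under this promise, finding a rounding of value below $(1-1/q)\Delta t$ is NP-hard.

### 5.2. Case II: Few modes

A single junction has only a moderate number of configurations, so the dependence of the running time on $n$ is of separate interest. The exponential time hypothesis (ETH) states that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$. Under ETH, no algorithm decides whether a graph with $p$ vertices has a clique of size $\kappa$ in time $F(\kappa)p^{o(\kappa)}$, for any computable function $F$ [6].

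**Theorem 6.** *Let $L$ be the encoding length of a rational relaxed control. Problem (1) can be solved in time $(N+1)^nL^{O(1)}$. Under ETH, no algorithm decides whether $\varepsilon(\omega)\le1/2$ in time $F(n)L^{o(n)}$, for any computable function $F$.*

*Proof.* Take an optimal rounding, and put $w=2\varepsilon(\omega)$ and $x_i=-\min_t(W_i(t)-B_i(t))$. This pair is admissible. Each $x_i$ is congruent modulo 1 to one of the $N+1$ numbers $-W_i(t)$. By (2) and (3), $w$ lies in $[0,2)$ and is congruent modulo 1 to some $W_i(t)-W_i(s)$. Testing all these candidates with Lemma 1 proves the first assertion.

For the second, consider a graph with vertices $0,\dots,p-1$, where $p\ge4$, and let $2\le\kappa\le p$. We use modes $1,\dots,\kappa$, three auxiliary modes $z_1,z_2,z_3$, and $\kappa+3$ pause modes. Thus $n=2\kappa+6$.

For every $1\le i<j\le\kappa$ and every ordered pair $(v,v')$ of equal or nonadjacent vertices, we form a *test*. It consists of the seven *active steps* in Table 1.

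*Table 1. Weights in the test for $(i,j,v,v')$.*

| Step | $i$ | $j$ | $z_1$ | $z_2$ | $z_3$ |
|---|---|---|---|---|---|
| 1 | $v/p$ | 0 | $1-v/p$ | 0 | 0 |
| 2 | 0 | $v'/p$ | 0 | $1-v'/p$ | 0 |
| 3 | $2/p$ | $2/p$ | 0 | 0 | $1-4/p$ |
| 4 | $1-2/p$ | 0 | 0 | 0 | $2/p$ |
| 5 | 0 | $1-2/p$ | 0 | 0 | $2/p$ |
| 6 | $1-v/p$ | 0 | $v/p$ | 0 | 0 |
| 7 | 0 | $1-v'/p$ | 0 | $v'/p$ | 0 |

We concatenate all tests. After each active step we insert a pause of $\kappa+3$ steps, which gives weight 1 to each pause mode in turn. Then $L\le p^{O(1)}$, and $W$ is integral at the start of each test. It suffices to show that $(x,1)$ is admissible for some $x$ if and only if the graph has a clique of size $\kappa$.

For $w=1$, the contribution of mode $i$ to (5a) is the number of integers in the open interval $(X_i(s),X_i(t))$. Let $I_v$ be the open arc $(\frac vp,\frac{v+2}p)$ in $\mathbb R/\mathbb Z$. These arcs cover the circle. In step 3 of the test for $(i,j,v,v')$, both $i$ and $j$ contribute if and only if

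$$-x_i\in I_v\qquad\text{and}\qquad-x_j\in I_{v'}. \tag{13}$$

Suppose that $(x,1)$ is admissible. By (5a), no test satisfies (13). Choose vertices $v_i$ with $-x_i\in I_{v_i}$. They are distinct and pairwise adjacent, and so they form a clique.

Conversely, let $v_1,\dots,v_\kappa$ form a clique. Put $x_i=-(v_i+1)/p$ for $i\le\kappa$ and $x_i=0$ for all other modes. The point $(v_i+1)/p$ lies only in the arc $I_{v_i}$, so no test satisfies (13). During a test, each auxiliary mode moves from one integer to the next, and thus it contributes nothing in any single step. Consequently, the total contribution of any single active step is at most 1.

To verify (5a), fix $s\le t$ and put $a_i=W_i(t)-W_i(s)$. A pause mode contributes $(a_i-1)_+$, and any other mode contributes at most $a_i+1$. If $[s,t)$ contains a complete pause, then $a_i\ge1$ for every pause mode. As exactly half of the modes are pause modes, the total contribution is at most $\sum_i a_i=t-s$.

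Otherwise, $[s,t)$ contains at most one active step. The pause modes then contribute at most the number of pause steps in $[s,t)$, and the other modes contribute at most the number of active steps. Again (5a) holds.

Finally, (7) shows that $l_i(t)-h_i(s)-(W_i(t)-W_i(s))$ equals $-1$ for pause modes and is less than 1 for the others. Summation gives (5b), and Lemma 1 shows that $(x,1)$ is admissible. ∎

### 5.3. A note on scope

Our results concern (1) with arbitrary relaxed controls as data. We do not claim that the constructed controls are first-stage optima for a particular road network, and the theorems do not give lower bounds for the traffic objective. The convergence argument in [7] needs only a rounding with $\varepsilon=O(\Delta t)$ and is unaffected. Bounds on green and red times can only increase the optimal value, so the lower bound in Theorem 2 persists in their presence. The upper bound need not.

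## 6. Conclusion

We analyzed the rounding problem with a free initial offset from [7] on equidistant grids without switching time constraints. Its worst-case value is described by (8) for all numbers of modes and steps. For a fixed number of modes, it tends to the classical value for zero offset at the rate $N^{-1/(n-1)}$. On an individual instance, the offset reduces the optimal value by at most a factor of 2. When the number of modes is part of the input, no polynomial-time algorithm guarantees a smaller constant ratio unless P = NP. The exact worst-case value with a free offset under minimum green times is left open.
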